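# A necessary and sufficient condition for distribution-free consistency in two-class, high-dimensional classification

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we consider two high-dimensional populations that are specified only through their mean vectors and covariance matrices, up to a rigid motion. For sample sizes diverging at the same rate, we give a necessary and sufficient condition for the existence of a classifier that is consistent uniformly over all such populations. The condition covers every pair of covariance matrices. It involves a sum of squared clipped eigenvalues, in which the spectrum of the more dispersed class is cut off at the clipped trace of the other class. We prove necessity by a finite-sample lower bound. We prove sufficiency by a single classifier, which has no tuning parameter but is not computationally efficient. When the variances along the mean difference are negligible, the traces are comparable, and no eigenvalue exceeds the order of the squared mean distance, it follows that no classifier can relax the sample size condition of Aoshima and Yata (2014). In other examples, we relax it by a power of the dimension. Finally, we consider a prespecified error rate $\alpha<1/(2\mathrm e)$. Without their fourth-moment assumption, we show that the factor $z_\alpha^2$ in their sample size must be replaced, in the worst case, by a factor between $1/(2\mathrm e\alpha)$ and $1/\alpha$.

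**Keywords** Distance-based classifier · HDLSS · Heteroscedasticity · Minimax lower bound · Sample size determination

## 1 Introduction

With high-dimension, low-sample-size (HDLSS) data, the shape of a population distribution can hardly be checked. It is therefore valuable to have classifiers whose accuracy follows from means and covariances alone. In this paper, we determine when such classifiers exist.

Let $\pi_1$ and $\pi_2$ be $p$-variate populations, where $\pi_i$ has mean vector $\mu_i$ and covariance matrix $\Sigma_i$ with eigenvalues $\lambda_{i1}\ge\cdots\ge\lambda_{ip}\ge0$. Write $\mu=\mu_2-\mu_1$, $\Delta=\|\mu\|^2$ and $\theta=(\mu_1,\mu_2,\Sigma_1,\Sigma_2)$. We observe independent samples $x_{i1},\dots,x_{in_i}$ from $\pi_i$, with sample mean $\bar x_i$ and sample covariance matrix $S_i$. Put $n=\min(n_1,n_2)$ and $N=n_1+n_2$. A new observation $x_0$ is to be classified. Let $e(j|i)$ be the probability that $x_0\in\pi_i$ is assigned to $\pi_j$, and let $e_+=e(2|1)+e(1|2)$. Random guessing gives $e_+=1$.

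Chan and Hall (2009) and Aoshima and Yata (2014) studied the rule that assigns $x_0$ to $\pi_1$ when

$$
\Big(x_0-\frac{\bar x_1+\bar x_2}{2}\Big)^T(\bar x_2-\bar x_1)-\frac{\operatorname{tr}(S_1)}{2n_1}+\frac{\operatorname{tr}(S_2)}{2n_2}<0. \tag{1}
$$

Theorem 1 of Aoshima and Yata (2014) gives $e_+\to0$ as $p\to\infty$ under two conditions, whose labels we keep:

(A-iii) $\ \mu^T\Sigma_i\mu/\Delta^2\to0$ for $i=1,2$;

(A-iv) $\ \max_i\operatorname{tr}(\Sigma_i^2)/(n\Delta^2)\to0$.

That theorem needs no other distributional assumption. They also determined sample sizes that ensure prespecified error rates. For this they used a factor model with conditions on fourth moments, called (A-i). They further used an assumption (A-ii), namely that $\lambda_{i1}^2/\operatorname{tr}(\Sigma_i^2)\to0$ and that all $\operatorname{tr}(\Sigma_i\Sigma_j)$ are of the same order. Later, Aoshima and Yata (2019) relaxed (A-iv) by estimating and removing a fixed number of strong spikes, again under fourth-moment conditions.

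Lower bounds are known for particular models. Hall and Pham (2010) showed that (1) is rate optimal for independent normal noise. Minsker et al. (2021) obtained minimax bounds for Gaussian mixtures with a common covariance matrix, in the worst case over the direction of $\mu$. For linear rules minimizing a margin error, Sabato et al. (2013) bounded the sample size by a margin-adapted dimension, which is essentially a clipped trace. They gave a matching lower bound for such rules under sub-Gaussian product distributions. When $\theta$ is completely known, the distribution-free problem is governed by a Mahalanobis distance; see Marshall and Olkin (1960) and Lanckriet et al. (2002). To our knowledge, no necessary and sufficient condition was available in the setting of Theorem 1 of Aoshima and Yata (2014), where the distributions are arbitrary, the covariance matrices differ, and the classifier must be learned.

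In Sect. 2, we give such a condition for diverging sample sizes of the same order, together with finite-sample lower and upper bounds. In Sect. 3, we consider sample size determination. In Sect. 4, we extend the sufficiency part to several classes. In Sect. 5, we give examples. The proofs are in Sect. 6.

## 2 Two-class classification

Let $\mathcal P(\theta)$ be the set of pairs of distributions having means $O\mu_i+c$ and covariance matrices $O\Sigma_iO^T$, $i=1,2$, for some orthogonal matrix $O$ and vector $c$. Define

$$
R=R(\theta;n_1,n_2)=\inf\ \sup_{\mathcal P(\theta)}\ e_+ .
$$

The infimum is over all classifiers, which may be randomized and may depend on $\theta$. Thus the classifier may know the eigenvalues and the relative position of $\mu$, $\Sigma_1$ and $\Sigma_2$, but not the coordinate system. A classifier based on interpoint distances is unaffected by $O$ and $c$. For such a classifier, a lower bound on $R$ applies to populations having exactly the moments $\theta$.

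### 2.1 A necessary and sufficient condition for consistency

For $\rho>0$, let

$$
D(\rho)=\mu^T(\Sigma_1+\Sigma_2+\rho I_p)^{-1}\mu,\qquad
\omega_{ij}=\min(1,\lambda_{ij}/\rho),\qquad
K(\rho)=\min_{i=1,2}\sum_{j=1}^p\omega_{ij}.
$$

Define $M(\rho)=\max_{i=1,2}M_i(\rho)$, where

$$
M_i(\rho)=\max\Big\{\sum_{j=1}^p\omega_{ij}b_j:\ 0\le b_j\le\omega_{ij},\ \ \sum_{j=1}^pb_j\le K(\rho)\Big\}. \tag{2}
$$

The maximum is attained by taking $b_j=\omega_{ij}$ for $j=1,2,\dots$ until the budget $K(\rho)$ is spent, the last term possibly in part. For the class with the smaller clipped trace, $M_i=\sum_j\omega_{ij}^2$. For the other class, this sum is cut off.

We let $\theta$, $n_1$ and $n_2$ depend on $p$, and assume the following as necessary:

(N) $\ n\to\infty$ and $N/n=O(1)$ as $p\to\infty$.

**Theorem 1** *Assume* (N). *Then $R\to0$ if and only if there is a sequence $\rho=\rho_p>0$ such that*

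$$
D(\rho)\to\infty\quad\text{and}\quad M(\rho)/n\to0. \tag{3}
$$

*Under* (3), *the classifier of Sect. 2.3, which does not depend on $\theta$, satisfies $\sup_{\mathcal P(\theta)}e_+\to0$.*

**Corollary 1** *Assume* (N) *and* (A-iii). *Then $R\to0$ if and only if $M(\Delta)/n\to0$. If $M(\Delta)/n\to\infty$, then $R\to1$.*

**Corollary 2** *Assume* (N) *and* (A-iii). *Assume also that $\max_i\lambda_{i1}=O(\Delta)$ and that $\operatorname{tr}(\Sigma_1)/\operatorname{tr}(\Sigma_2)$ is bounded away from $0$ and $\infty$. Then $R\to0$ if and only if* (A-iv) *holds.*

*Remark 1* Theorem 1 holds for each sequence $\theta$, with no maximization over spectra or over the direction of $\mu$. The eigenvectors enter only through $D(\rho)$. Under (A-iii) they do not enter at all: the threshold is the same whether the ranges of $\Sigma_1$ and $\Sigma_2$ coincide or are orthogonal.

*Remark 2* We always have $M(\Delta)\le\max_i\operatorname{tr}(\Sigma_i^2)/\Delta^2$. There are two sources of improvement over (A-iv). First, a large eigenvalue contributes at most one to $M$. Second, an individual that is too far from the less dispersed class can be recognized as such. Hence only part of the variation of the other class can cause confusion, and the budget in (2) measures that part.

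### 2.2 Lower bounds

**Theorem 2** *There is an absolute constant $c_1$ such that the following hold for all $p$, $\theta$, $n_1$ and $n_2$.*

(i) *If $\Delta>0$ and $M(\Delta)\ge c_1$, then $R\ge\exp\{-c_1N/M(\Delta)\}$.*

(ii) *If $\rho>0$ and $M(\rho)\ge c_1\{1+D(\rho)\}$, then*

$$
R\ge\frac{1}{18\{1+D(\rho)\}}\exp\Big[-\frac{c_1\{1+D(\rho)\}^2N}{M(\rho)}\Big].
$$

(iii) *If $D(0+)=\lim_{\rho\downarrow0}D(\rho)$ is finite, then $R\ge1/[18\{1+D(0+)\}]$.*

*Remark 3* In the populations constructed for (i) and (ii), the two classes have the same norm in their noise components. The mean difference, or the part of it that matters, is carried by rare coincidences between sparse vectors. Unless a coincidence occurs, $x_0$ can be orthogonal to the whole training sample under either class. Coincidences play a similar role for large alphabets; see Huang and Meyn (2012). Part (iii) is the classical two-point construction for Chebyshev's inequality, and is included for completeness.

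### 2.3 A classifier attaining the condition

For a positive semidefinite matrix $T$ and $t>0$, let

$$
\mathcal E(T,t)=\{x:\ x^T(T+tI)^{-1}x\le1\}.
$$

Given a matrix $\Phi$ and $\Lambda\ge0$, we call points with labels $\ell\in\{1,2\}$ *$(\Phi,\Lambda)$-separable* if there are $a$ and $b$, with $\|a\|\le\Lambda$, such that $(-1)^\ell(a^T\Phi x+b)\ge1$ at every point. We call points *$(\Phi,\Lambda)$-shattered* if every labeling of them is $(\Phi,\Lambda)$-separable. Repeated points are counted separately.

Let $n\ge3$ and $m=\lfloor n/3\rfloor$. Take three disjoint groups of $m$ observations from each sample.

**(Step 1)** From the first groups, calculate $T_i=\sum_{j=1}^mx_{ij}x_{ij}^T$, $i=1,2$.

**(Step 2)** From the second groups, form $m$ independent observations of the equal mixture of $\pi_1$ and $\pi_2$, choosing each class by a fair coin. Let $Z$ be the $m\times p$ matrix having them as rows. In the same way, form $m$ labeled observations from the third groups. Insert $x_0$ among the latter at a uniformly random position.

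**(Step 3)** For $s\in\{1,2\}$, $\Phi\in\{I_p,Z\}$ and $t,t'>0$, let

$$
\mathcal A=\{x:\ x\in\mathcal E(T_s,t),\ \ \Phi x\in\mathcal E(\Phi T_s\Phi^T,t')\}.
$$

For each labeling $\ell\in\{1,2\}^{m+1}$ of the $m+1$ points, define $d(\ell)$ as the smallest integer $d\ge1$ with the following property. One can delete at most $d$ points and choose $s,\Phi,t,t',\Lambda$ so that

(a) no remaining point outside $\mathcal A$ has label $s$;

(b) the remaining points in $\mathcal A$ are $(\Phi,\Lambda)$-separable, and no $d+1$ of them are $(\Phi,\Lambda)$-shattered.

**(Step 4)** Orient the edges of the cube $\{1,2\}^{m+1}$ so as to minimize $\max_\ell\operatorname{outdegree}(\ell)/d(\ell)$, breaking ties in a fixed order. The two labelings that agree with the $m$ known labels form an edge. Classify $x_0$ by the labeling to which this edge points.

**Theorem 3** *There is an absolute constant $c_2\ge1$ such that, for $n\ge3$ and any two populations with finite covariance matrices, this classifier satisfies*

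$$
e_+\le c_2\inf_{\rho>0}\Big\{\frac1{1+D(\rho)}+\frac{1+M(\rho)}{n}\Big\}.
$$

*Remark 4* Step 4 adapts the one-inclusion method of Haussler et al. (1994); see Long (1999) for its use with imperfect labels. The features $Zx$ follow Balcan et al. (2006, 2008), and our leave-one-out leverage calculations are related to those of Forster and Warmuth (2002). As stated, the classifier takes at least exponential time. Its role is to show that (3) is attainable.

## 3 Sample size determination

### 3.1 Multistage procedures

Aoshima and Yata (2014) chose their sample sizes by a two-stage procedure. For fixed error rates, no multistage procedure can reduce the order $M(\Delta)$.

**Corollary 3** *Let $\Delta>0$ and $\alpha\in(0,1)$.*

(i) *Suppose that $M(\Delta)\ge c_1$. If a sequential procedure has $e_+\le\alpha$ and expected total sample size at most $\bar N$ throughout $\mathcal P(\theta)$, then*

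$$
\bar N\ge\frac{(1-\alpha)^2}{16c_1}M(\Delta)-1 .
$$

(ii) *Let $\eta=\alpha/(3c_2)$. If $\mu^T(\Sigma_1+\Sigma_2)\mu\le\eta\Delta^2$ and $n\ge\{1+M(\Delta)\}/\eta^3$, the classifier of Sect. 2.3 has $e_+\le\alpha$.*

### 3.2 Dependence on the prespecified rate

Let $\Sigma_1=\Sigma_2=\Sigma$, and suppose that both misclassification rates are to be asymptotically at most $\alpha$. Let $z_\alpha$ be the upper $\alpha$ point of $N(0,1)$. Under (A-i) to (A-iii) and $\operatorname{tr}(\Sigma^2)/\Delta^2\to\infty$, Theorem 4 of Aoshima and Yata (2014) achieves this with

$$
N\sim z_\alpha^2\cdot\frac{16\operatorname{tr}(\Sigma^2)}{\Delta^2}. \tag{4}
$$

Since their consistency theorem does not need (A-i), one may ask whether some classifier attains (4) without it. The answer is negative.

**Theorem 4** *Fix $\alpha\in(0,1/(2\mathrm e))$. There is a sequence $\theta$ with $\Sigma_1=\Sigma_2=\Sigma$ that satisfies* (A-ii), $\Sigma\mu=0$ *and $16\operatorname{tr}(\Sigma^2)/\Delta^2\sim p^{1/3}$, and for which $\limsup R\le2\alpha$ implies*

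$$
\liminf_{p\to\infty}\frac{N\Delta^2}{16\operatorname{tr}(\Sigma^2)}\ge\frac1{2\mathrm e\alpha}.
$$

*On the other hand, for any sequence $\theta$ satisfying* (A-iii), *the rule* (1) *has both misclassification rates asymptotically at most $\alpha$ when $n\to\infty$ and $n_1=n_2\ge8\max_i\operatorname{tr}(\Sigma_i^2)/(\alpha\Delta^2)$.*

*Remark 5* Thus, without (A-i), the worst-case factor in (4) is of order $1/\alpha$ instead of $\log(1/\alpha)$. For $\alpha=0.05$, we have $z_\alpha^2\approx2.71$ and $1/(2\mathrm e\alpha)\approx3.68$. For $\alpha=0.01$, the values are about $5.41$ and $18.4$.

## 4 Multiclass classification

Suppose that there are $k\ge3$ classes, where $k$ is fixed. Apply the classifier of Sect. 2.3 to each pair. Assign $x_0$ to the class that wins all its comparisons, and to $\pi_1$ if there is no such class. Bonferroni's inequality and Theorem 3 give the following result.

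**Corollary 4** *If all sample sizes diverge and every pair of classes satisfies* (3), *all misclassification rates tend to zero.*

*Remark 6* The pairwise condition need not be necessary when there are more than two classes, because other classes may reveal the coordinate system. Take $\Sigma_1=\Sigma_2=I_p$, and let $\pi_3$ and $\pi_4$ be point masses at $\mu_1-\mu$ and $\mu_2+\mu$. One observation from each of $\pi_3$ and $\pi_4$ determines all four means. Then $\Delta\to\infty$ suffices for consistency, however large $p$ is.

## 5 Examples

We assume (N) throughout this section.

First, let $\Sigma_1=I_p$ and $\Sigma_2=bI_p$, where $1\le b=o(\Delta)$. Then (A-iii) holds, $K(\Delta)=p/\Delta$ and $M(\Delta)=pb/\Delta^2$. Hence

$$
R\to0\quad\text{if and only if}\quad \frac{pb}{n\Delta^2}\to0,
$$

whereas (A-iv) requires $pb^2/(n\Delta^2)\to0$. The threshold is the geometric mean of the thresholds for the common covariance matrices $I_p$ and $bI_p$. For $b=p^{1/2}$ and $\Delta=p^{3/4}$, any diverging sample size suffices, although (A-iv) requires $n/p^{1/2}\to\infty$.

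Next, take $b=2$ and $\Delta=p^{1/4}$. Under (A-i), Theorem 2 of Aoshima and Yata (2014) gives a consistent quadratic rule with fixed sample sizes, by using the difference of the traces. Without (A-i), Corollary 1 gives $R\to1$ whenever $n=o(p^{1/2})$. Thus (A-i) cannot be removed from that theorem by any change of classifier.

Finally, let $\Sigma_1=\Sigma_2=\operatorname{diag}(p^2,1,\dots,1)$ and $\mu=(p,1,\dots,1)^T$. Then (A-iii) fails. However, $D(p^{1/2})\to\infty$ and $M(p^{1/2})\le2$, so that $R\to0$.

## 6 Proofs

We write $A\preceq B$ when $B-A$ is positive semidefinite, and omit the argument $\rho$ when it is fixed. The letter $C$ denotes absolute constants.

### 6.1 Proofs of Theorem 1 and Corollaries 1 to 3

We derive these results from Theorems 2 and 3, which are proved independently in Sects. 6.2 and 6.3.

**Lemma 1** (i) *We have $M\le K$, and $M(\rho)/c^2\le M(c\rho)\le M(\rho)$ for $c\ge1$. In particular, $M$ is continuous and tends to zero as $\rho\to\infty$.*

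(ii) *If $M<K$, then $\nu=M/K\in(0,1)$ and $\sum_{j:\,\omega_{ij}>\nu}\omega_{ij}^2\le M$ for $i=1,2$.*

*Proof* The bound $M\le K$ follows from $\omega_{ij}\le1$. Replacing $\rho$ by $c\rho$ multiplies $K$ and each $\omega_{ij}$ by factors in $[1/c,1]$. Hence a vector $b$ that is feasible in (2) at $c\rho$ is feasible at $\rho$, and if $b$ is feasible at $\rho$, then $b/c$ is feasible at $c\rho$. This gives (i).

For (ii), note that $K>0$ implies $M>0$. Let $J=\{j:\omega_{ij}>\nu\}$. If $\sum_J\omega_{ij}>K$, some feasible $b$ supported on $J$ has sum $K$. Its value exceeds $\nu K=M$, which is impossible. Therefore $b_j=\omega_{ij}1(j\in J)$ is feasible. □

*Proof of Theorem 1* Sufficiency follows from Theorem 3, since $D$ and $M$ are constant on $\mathcal P(\theta)$. If (3) fails, there is $\varepsilon>0$ such that, along a subsequence,

$$
\frac1{1+D(\rho)}+\frac{M(\rho)}n\ge2\varepsilon\quad\text{for all }\rho>0.
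$$

Fix a large $p$ in the subsequence. If $M(\rho)=\varepsilon n$ for some $\rho$, then $1+D(\rho)\le1/\varepsilon$, and Theorem 2(ii) gives

$$
R\ge(\varepsilon/18)\exp\{-c_1N/(\varepsilon^3n)\}.
$$

Otherwise, Lemma 1(i) gives $M(\rho)<\varepsilon n$ for all $\rho$. Then $1+D(0+)\le1/\varepsilon$, and Theorem 2(iii) gives $R\ge\varepsilon/18$. Under (N), both bounds stay away from zero. □

*Proof of Corollary 1* Since $D(\rho)\le\Delta/\rho$, condition (3) forces $\rho\le\Delta$ eventually, so that $M(\Delta)/n\to0$. Conversely, for $0<\eta\le1$, the Cauchy–Schwarz inequality and Lemma 1(i) give

$$
\frac1{D(\eta\Delta)}\le\frac{\mu^T(\Sigma_1+\Sigma_2)\mu}{\Delta^2}+\eta,\qquad M(\eta\Delta)\le\frac{M(\Delta)}{\eta^2}. \tag{5}
$$

Taking $\eta^3=\{1+M(\Delta)\}/n$ yields (3). The last assertion follows from Theorem 2(i). □

*Proof of Corollary 2* At $\rho=\Delta$, each $\omega_{ij}$ is within a bounded factor of $\lambda_{ij}/\Delta$. Hence $K/\sum_j\omega_{ij}$ is bounded away from zero for both classes. The vector $b_j=\omega_{ij}K/\sum_l\omega_{il}$ is feasible. Thus $M_i(\Delta)$ has the same order as $\operatorname{tr}(\Sigma_i^2)/\Delta^2$. □

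*Proof of Corollary 3* Supply the procedure with $n'=\lceil4\bar N/(1-\alpha)\rceil$ observations from each class, and guess if it asks for more. By Markov's inequality, each error increases by at most $(1-\alpha)/4$. Theorem 2(i) then gives

$$
1-2c_1n'/M(\Delta)\le R(\theta;n',n')\le(1+\alpha)/2,
$$

which implies (i). Part (ii) follows from (5) and Theorem 3. □

### 6.2 Proof of Theorem 2

**Lemma 2** *Let $P_i$, $i=1,2$, be finitely supported distributions with mean $\mu_i$ and covariance matrix $\Sigma_i'\preceq\Sigma_i$. Draw the training samples from them. Fix a point $o$ and $L\ge0$. Let $\Omega$ be the event that $\|x_0-o\|^2=L$ and that $x_0-o$ is orthogonal to every $x_{ij}-o$. Let $q_i$ be the conditional probability of $\Omega$ given the training samples, when $x_0\sim P_i$. Then $R\ge E\min(q_1,q_2)$.*

*Proof* Add to each observation from $P_i$, with probability $\varepsilon$, an independent centered vector with covariance matrix $(\Sigma_i-\Sigma_i')/\varepsilon$. The moments become exactly $\theta$, and the law of the data changes by at most $(N+1)\varepsilon$ in total variation. Since $\varepsilon$ is arbitrary, we may work with $P_1$ and $P_2$.

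Apply a Haar distributed orthogonal transformation about $o$ to all observations. Condition on the training samples before and after the transformation, and on $\Omega$. The transformed $x_0-o$ is then uniform on the sphere of radius $L^{1/2}$ in the orthogonal complement of the transformed vectors $x_{ij}-o$. This law is the same for both classes. Let $b$ be the conditional probability that a given classifier assigns such a point to $\pi_2$. The average of $e_+$ over the transformation is at least $E\{q_1b+q_2(1-b)\}\ge E\min(q_1,q_2)$. □

The next lemma is the main construction.

**Lemma 3** *Let $\rho>0$ and $A\ge1$. Let $V$ be a subspace of dimension at most three, and let $u\in V$ satisfy $\|u\|^2\le A\rho$. Suppose that $M=M_2\ge200A$. Then there are finitely supported random vectors $y_1$ and $y_2$ with the following properties.*

(i) *$Ey_1=0$, $Ey_2=u$ and $\operatorname{Var}(y_i)\preceq\Sigma_i/2$.*

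(ii) *The space $V$, the support of $y_1$ and the support of $y_2-u$ are mutually orthogonal. Also, $\|y_1\|^2=\|y_2\|^2=L$ for a constant $L$.*

(iii) *The probability that $y_i$ is orthogonal to each of $l$ independent copies of itself is at least $\exp(-2700A^2l/M)$.*

*Proof* We first find orthogonal directions for the two classes. For $j=1,2,\dots$ with $2j+3\le p$, and for $i=1,2$ in turn, choose a unit vector $g_{ij}$ in the span of the first $2j+3$ eigenvectors of $\Sigma_i$. We require it to be orthogonal to $V$ and to all vectors chosen earlier. This is possible because there are at most $2j+2$ constraints.

Put $a_{ij}=\omega_{i,2j+3}$. The matrix $\sum_{j\le l}g_{ij}g_{ij}^T$ is dominated by the projection on the first $2l+3$ eigenvectors of $\Sigma_i$. Summation by parts therefore gives

$$
\sum_ja_{ij}g_{ij}g_{ij}^T\preceq\Sigma_i/\rho. \tag{6}
$$

Since $\omega_{1j}$ is nonincreasing and $K\ge M\ge200$, we have $W=\sum_ja_{1j}\ge(K-4)/2\ge K/4$.

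Let $J\le p$ be the largest integer with $\sum_{j\le J}\omega_{2j}\le K$. The description of the maximizer in (2) gives $\sum_{j\le J}\omega_{2j}^2\ge M-1$. For $\pi_2$, keep only the indices with $2j+3\le J$ and $a_{2j}>0$. Over these indices,

$$
\sum_ja_{2j}\le K,\qquad\sum_ja_{2j}^2\ge(M-5)/2. \tag{7}
$$

We now divide these indices into blocks. Let $h=\lfloor M/(100A)\rfloor$, so that $h\ge2$ and $h\ge M/(150A)$. Round each $a_{2j}$ down to a value $2^{-l}$, $l\ge0$. Divide the indices of value $2^{-l}$ into blocks of size $h2^l$, and discard the remainder. The squares of the discarded values sum to at most $\sum_lh2^l4^{-l}=2h$.

A block $B$ of value $s_B$ has $h/s_B$ indices and contributes $hs_B$ to the sum of squares. Hence, by (7),

$$
h\sum_Bs_B\ge(M-5)/8-2h\ge8Ah.
$$

Since $s_B\le1$, we can retain a family of blocks for which $S=\sum_Bs_B\in[8A,9A]$. Let $r$ be their number. The rounded values in each block sum to $h$, so that $hr\le K$ by (7).

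Put $\beta=\|u\|^2/S\le\rho/8$. Independently for each retained block, let $f_B$ be uniform on $\{g_{2j}:j\in B\}$. Define

$$
y_2=u+(\beta h)^{1/2}\sum_B(f_B-Ef_B).
$$

By (6), $\operatorname{Var}(y_2)\preceq\beta\sum_Bs_B\sum_{j\in B}g_{2j}g_{2j}^T\preceq\Sigma_2/8$. For any two values of $y_2$,

$$
y_2^Ty_2'=\|u\|^2+\beta h\sum_B\{1(f_B=f_B')-s_B/h\}=\beta h\,\#\{B:f_B=f_B'\}.
$$

Thus $\|y_2\|^2=L=\beta hr\le\beta K$. The probability in (iii) for $i=2$ is at least

$$
\prod_B(1-s_B/h)^l\ge\exp(-2lS/h)\ge\exp(-2700A^2l/M).
$$

Finally, let $y_1$ take each of the values $\pm L^{1/2}g_{1j}$ with probability $a_{1j}/(2W)$. By (6), $\operatorname{Var}(y_1)\preceq L\Sigma_1/(W\rho)\preceq\Sigma_1/2$. Each index has probability at most $4/K$. Hence the probability in (iii) for $i=1$ is at least $(1-4/K)^l\ge\exp(-8l/M)$. □

**Lemma 4** *For $\rho>0$, one can write $\mu=v_1+v_2+u$, where $u$ is orthogonal to $v_1$ and $v_2$, $\|u\|^2\le9\rho D$, and $v_iv_i^T\preceq9D\Sigma_i$.*

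*Proof* Let $\vartheta=(\Sigma_1+\Sigma_2+\rho I_p)^{-1}\mu$, $a_i=\Sigma_i\vartheta$ and $a_0=\rho\vartheta$. Then $\mu=a_0+a_1+a_2$. Since $D=\vartheta^T(\Sigma_1+\Sigma_2+\rho I_p)\vartheta$, we have $a_ia_i^T\preceq D\Sigma_i$ for $i=1,2$, and $\|a_0\|\le\sigma=(\rho D)^{1/2}$. By symmetry, assume $\|a_1\|\ge\|a_2\|$.

If $\|a_1\|\le\sigma$, take $v_1=v_2=0$ and $u=\mu$. Otherwise, write $a_2=\kappa a_1+b$ and $a_0=\kappa'a_1+b'$, where $b$ and $b'$ are orthogonal to $a_1$. Then $|\kappa|,|\kappa'|\le1$ and $\|b'\|\le\sigma$.

If $\|b\|\le\sigma$, take $v_1=(1+\kappa+\kappa')a_1$, $v_2=0$ and $u=b+b'$. If $\|b\|>\sigma$, write $b'=\kappa''b+u$ with $u$ orthogonal to $b$, so that $|\kappa''|\le1$. Then take $v_1=(1+\kappa'-\kappa\kappa'')a_1$ and $v_2=(1+\kappa'')a_2$. □

*Proof of Theorem 2* For (i) and (ii), relabel the classes so that $M=M_2$ at the relevant value of $\rho$.

For (ii), take $v_1,v_2,u$ from Lemma 4, and apply Lemma 3 with $V=\operatorname{span}(v_1,v_2,u)$ and $A=9(1+D)$. Let $q=1/\{18(1+D)\}$. Independently of $y_i$, let $\zeta=0$ with probability $q$ and $\zeta=1/(1-q)$ otherwise. Then $E\zeta=1$ and $\operatorname{Var}(\zeta)=1/(17+18D)$. With $o=\mu_1+v_1$, let $P_1$ and $P_2$ be the laws of

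$$
o-\zeta v_1+y_1\quad\text{and}\quad o+\zeta v_2+y_2. \tag{8}
$$

Their means are $\mu_1$ and $\mu_2$, and their covariance matrices are dominated by $\Sigma_1$ and $\Sigma_2$.

For $x_0\sim P_i$, the event $\Omega$ occurs if its $\zeta$ is zero and its $y_i$ is orthogonal to the $n_i$ copies of $y_i$ in the training sample. Let $b_i$ be the conditional probability of the latter event. Then $q_i\ge qb_i$, and $b_1,b_2\in[0,1]$ are independent. Lemmas 2 and 3 give

$$
R\ge qE(b_1)E(b_2)\ge q\exp(-2700A^2N/M).
$$

This proves (ii) with $c_1=10^6$.

For (i), use the same argument with $\rho=\Delta$, $A=1$, $u=\mu$ and $v_1=v_2=0$. The variable $\zeta$ then plays no role, so the factor $q$ is absent.

For (iii), finiteness of $D(0+)$ means that $\mu=(\Sigma_1+\Sigma_2)\vartheta$ for some $\vartheta$, and $D(0+)=\vartheta^T(\Sigma_1+\Sigma_2)\vartheta$. Use (8) with $v_i=\Sigma_i\vartheta$, $y_i=0$ and $D=D(0+)$. Both laws put mass at least $q$ at $o$, so Lemma 2 with $L=0$ gives $R\ge q$. □

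### 6.3 Proof of Theorem 3

For a subspace $F$, let $Q_F$ be the orthogonal projection on $F^\perp$. For positive semidefinite $T$, the matrix $T(T+tI)^{-1}$ is dominated by both $I$ and $T/t$. Taking its trace separately over $F$ and $F^\perp$ gives

$$
\operatorname{tr}\{T(T+tI)^{-1}\}\le\dim F+\operatorname{tr}(Q_FTQ_F)/t. \tag{9}
$$

**Lemma 5** *Let the class of $x_0$ be chosen by a fair coin, and let $\ell^*$ be the true labeling of the $m+1$ points. Then $e_+\le200\,E\{d(\ell^*)\}/(m+1)$.*

*Proof* We first show that $\mathcal Y_d=\{\ell:d(\ell)\le d\}$ has Vapnik–Chervonenkis (VC) dimension at most $25d$. Fix $l\ge d$ positions. The restriction of a member of $\mathcal Y_d$ to these positions is determined by the following choices.

- The deleted positions and their labels: at most $2^d(\mathrm el/d)^d$ choices.
- The pair $(s,\Phi)$: four choices.
- The positions in $\mathcal A$: at most $(l+1)^2$ choices, since each ellipsoid increases with its parameter.
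- The labels of the remaining points in $\mathcal A$.

Given the first three choices, the last labels are $(\Phi,\Lambda)$-separable for some $\Lambda$ at which no $d+1$ of these points are shattered. The families of separable labelings are finite and increase with $\Lambda$. Their union over such $\Lambda$ is therefore one of them, and has VC dimension at most $d$. By Sauer's lemma it has at most $(\mathrm el/d)^d$ members.

If $\mathcal Y_d$ realizes all $2^l$ labelings, then $2^l\le4(l+1)^22^d(\mathrm el/d)^{2d}$. Put $v=l/d$. Since $l+1\le(v+1)^d$, we obtain $2^v\le8(v+1)^2(\mathrm ev)^2$, so that $v<25$.

We use the following result of Haussler et al. (1994): the subgraph of the cube induced by a set of VC dimension $d'$ has an orientation with all outdegrees at most $d'$. Take such an orientation for each $\mathcal Y_{2^j}$, $j\ge0$. Orient each edge of the cube according to the smallest $j$ for which both endpoints belong to $\mathcal Y_{2^j}$.

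Changing one label increases $d(\ell)$ by at most one, because that point may be deleted. Hence every edge at $\ell$ uses an index with $2^j\le2d(\ell)$. The outdegree of $\ell$ is then at most $\sum_{2^j\le2d(\ell)}25\cdot2^j\le100d(\ell)$. The orientation in Step 4 satisfies the same bound.

Given $T_1$, $T_2$, $Z$ and the sequence of $m+1$ labeled points, the position of $x_0$ is uniform. An error occurs exactly when the corresponding edge points away from $\ell^*$. Since the probability of an error is $e_+/2$, the result follows. □

Three further lemmas are needed to bound $d(\ell^*)$.

**Lemma 6** *If $l$ points are $(\Phi,\Lambda)$-shattered and their images under $\Phi$ lie within distance $\sigma$ of a subspace $F$, then $l\le2(\dim F+1)+\Lambda^2\sigma^2$.*

*Proof* Write the images as $f_j+r_j$, where $f_j\in F$ and $\|r_j\|\le\sigma$. The vectors $(a^Tf_j+b)_{j\le l}$ form a subspace of $\mathbb R^l$ of dimension at most $\dim F+1$. Let $g$ be the projection of a uniform random sign vector $\epsilon$ on its orthogonal complement. Choose $(a,b)$ separating the labeling given by the signs of $g$. Then

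$$
\|g\|^2=g^T\epsilon\le\sum_j|g_j|\le\sum_jg_j\{a^T(f_j+r_j)+b\}\le\Lambda\Big\|\sum_jg_jr_j\Big\|.
$$

Taking expectations gives $l-\dim F-1\le\Lambda\sigma l^{1/2}\le(\Lambda^2\sigma^2+l)/2$. □

**Lemma 7** *Let $x,x_1,\dots,x_m$ be i.i.d., $T=\sum_jx_jx_j^T$ and $t>0$. For a fixed subspace $F$, put $\gamma=\dim F+mE\|Q_Fx\|^2/t$. Let $\widehat F$ be the span of the eigenvectors of $T$ with eigenvalues exceeding $t$. Then $\mathcal E(T,t)$ lies within distance $(2t)^{1/2}$ of $\widehat F$, and*

$$
P\{x\notin\mathcal E(T,t)\}\le2\gamma/m,\qquad E\dim\widehat F\le2\gamma.
$$

*Proof* The first claim follows from $(T+tI)^{-1}\succeq Q_{\widehat F}/(2t)$. The last follows from (9), since $\dim\widehat F\le2\operatorname{tr}\{T(T+tI)^{-1}\}$. By the Sherman–Morrison formula, $x\notin\mathcal E(T,t)$ if and only if $x^T(T+xx^T+tI)^{-1}x>1/2$. By exchangeability and (9), this quadratic form has expectation at most $\dim F/(m+1)+E\|Q_Fx\|^2/t\le\gamma/m$. Markov's inequality completes the proof. □

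**Lemma 8** *Let $x,z_1,\dots,z_m$ be i.i.d., and let $Z$ have rows $z_j^T$. Let $F$ be a fixed subspace such that $\Gamma=E(Q_Fxx^TQ_F)\preceq\rho I$. For each fixed $w$ there is a vector $a$, depending on $Z$ but not on $x$, such that $\|a\|^2\le\|w\|^2/(48m\rho)$ and*

$$
P\{x^T\Gamma x\le3m\rho^2,\ |a^TZx-w^Tx|>1/2\}\le\frac{4\dim F}m+104\rho\|w\|^2.
$$

*Proof* Write $Q=Q_F$, $U=I-Q+(\Gamma/\rho)^{1/2}$ and $\kappa=12m\rho$. Note that $0\preceq U\preceq I$. Put $z_0=x$, $\tilde z_j=Uz_j$ and

$$
B=\kappa I+\sum_{j=1}^m\tilde z_j\tilde z_j^T,\qquad B_+=B+\tilde z_0\tilde z_0^T,\qquad a=ZUB^{-1}Uw.
$$

Since $s/(s+\kappa)^2\le1/(4\kappa)$ for $s\ge0$, we have $\|a\|^2\le\|w\|^2/(4\kappa)$.

Let $v=w-Z^Ta$. Then $Uv=\kappa B^{-1}Uw$, so that $\|Uv\|\le\|w\|$. We decompose the approximation error as

$$
x^Tv=\tilde z_0^TUv+x^T(Q-\Gamma/\rho)v. \tag{10}
$$

Given $Z$, the second term has second moment at most $v^T\Gamma v\le\rho\|Uv\|^2\le\rho\|w\|^2$.

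For the first term, let $h_j=\tilde z_j^TB_+^{-1}\tilde z_j$ and $g=\kappa B_+^{-1}Uw$. The Sherman–Morrison formula gives $\tilde z_0^TUv=\tilde z_0^Tg/(1-h_0)$. Since $g$ is symmetric in $z_0,\dots,z_m$,

$$
E(\tilde z_0^Tg)^2=\frac{E\{g^T(B_+-\kappa I)g\}}{m+1}\le\frac{\kappa\|w\|^2}{4m}=3\rho\|w\|^2.
$$

Thus (10) yields $E\{(x^Tv)^21(h_0\le1/2)\}\le26\rho\|w\|^2$. Hence

$$
P(h_0\le1/2,\ |x^Tv|>1/2)\le104\rho\|w\|^2.
$$

It remains to consider large $h_0$. Let $J$ be the set of $j\in\{0,\dots,m\}$ with $h_j>1/2$ and $z_j^T\Gamma z_j\le3m\rho^2$. The latter inequality says that $\|Q\tilde z_j\|^2\le\kappa/4$. With $T_J=\sum_{j\in J}\tilde z_j\tilde z_j^T$, we have from (9) that

$$
|J|/2\le\sum_{j\in J}h_j\le\operatorname{tr}\{T_J(T_J+\kappa I)^{-1}\}\le\dim F+|J|/4.
$$

So $|J|\le4\dim F$, and exchangeability gives $P(0\in J)\le4\dim F/m$. □

*Proof of Theorem 3* Fix $\rho$. We may assume $D\ge1$, since otherwise the bound is trivial. By Lemma 5, it suffices to show that

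$$
E\{d(\ell^*)\}\le C(1+M+m/D). \tag{11}
$$

We specify which points to delete, and bound both their expected number and the expected size of a largest shattered set.

Let $w=4(\Sigma_1+\Sigma_2+\rho I_p)^{-1}\mu/D$ and $b=-w^T(\mu_1+\mu_2)/2$. Then

$$
w^T\mu_i+b=2(-1)^i,\qquad w^T(\Sigma_1+\Sigma_2)w+\rho\|w\|^2=16/D. \tag{12}
$$

Delete each point $(x,\ell)$ with $(-1)^\ell(w^Tx+b)<3/2$. By Chebyshev's inequality, a point is deleted with probability at most $32/D$.

Choose $s$ with $\sum_j\omega_{sj}=K$. Put $\nu=M/K$ if $M<K$ and $\nu=1$ otherwise, so that $\nu K=M$ in both cases. Take $t=m\rho/\nu$.

Apply Lemma 7 to $\pi_s$, with $F$ spanned by $\mu_s$ and the eigenvectors of $\Sigma_s$ whose eigenvalues exceed $\rho$. Since $\sum_j\omega_{sj}^2\le M$, we have $\dim F\le1+M$. Also, $E\|Q_Fx\|^2\le K\rho$, so that $\gamma\le1+2M$. Delete the points with label $s$ outside $\mathcal E(T_s,t)$. Their expected number is at most $C(1+M)$. Moreover, $\mathcal E(T_s,t)$ lies within distance $(2t)^{1/2}$ of a subspace $\widehat F$ with $E\dim\widehat F\le2+4M$.

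*Case 1: $M=K$.* Take $\Phi=I_p$, $t'=t=m\rho$ and $\Lambda=\|w\|$. The remaining points satisfy (a) and are $(\Phi,\Lambda)$-separable. By Lemma 6 and (12), a shattered set in $\mathcal A$ has at most $2(\dim\widehat F+1)+32m/D$ points. This proves (11).

*Case 2: $M<K$.* Take $\Phi=Z$, $t'=m^2\rho^2$ and $\Lambda^2=\|w\|^2/(48m\rho)$. Let $F_0$ be spanned by $\mu_1$, $\mu_2$ and the eigenvectors of $\Sigma_1$ and $\Sigma_2$ whose eigenvalues exceed $\rho$. By Lemma 1(ii), $\dim F_0\le2+2M$. For any $F\supset F_0$, the $j$th largest eigenvalue of $Q_F\Sigma_iQ_F$ is at most $\rho\omega_{ij}$.

We first obtain separability. Condition on $T_s$, and put

$$
F=F_0+\widehat F,\qquad Q=Q_F,\qquad\Gamma_i=Q\Sigma_iQ,\qquad\Gamma=(\Gamma_1+\Gamma_2)/2.
$$

For $x$ from the equal mixture, $E(Qxx^TQ)=\Gamma\preceq\rho I$. Let $\Gamma_i^+$ be the part of the spectral decomposition of $\Gamma_i$ with eigenvalues exceeding $\nu\rho$, and let $\Gamma^+=(\Gamma_1^++\Gamma_2^+)/2$. Then $\Gamma\preceq\nu\rho Q+\Gamma^+$. By Lemma 1(ii),

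$$
\nu\rho\operatorname{tr}(\Gamma_i^+)\le\operatorname{tr}\{(\Gamma_i^+)^2\}\le M\rho^2.
$$

It follows that

$$
E(x^T\Gamma^+x)=\operatorname{tr}(\Gamma^+\Gamma)\le\nu\rho\operatorname{tr}(\Gamma^+)+\operatorname{tr}\{(\Gamma^+)^2\}\le2M\rho^2.
$$

For $x\in\mathcal E(T_s,t)$, we have $\|Qx\|^2\le2t$, and hence $x^T\Gamma x\le2m\rho^2+x^T\Gamma^+x$. Markov's inequality gives

$$
P\{x\in\mathcal E(T_s,t),\ x^T\Gamma x>3m\rho^2\}\le2M/m. \tag{13}
$$

Take $a$ from Lemma 8. Delete the points in $\mathcal E(T_s,t)$ with $|a^TZx-w^Tx|>1/2$. By (12), (13) and Lemma 8, after averaging over $T_s$, their expected number is at most $C(1+M+m/D)$. Every remaining point in $\mathcal E(T_s,t)$ satisfies $(-1)^\ell(a^TZx+b)\ge1$, and $\|a\|\le\Lambda$.

We next control the second ellipsoid. Write $Q_0=Q_{F_0}$. For $x\sim\pi_s$ independent of $Z$, von Neumann's trace inequality gives

$$
E\|ZQ_0x\|^2=\frac m2\sum_{i=1}^2\operatorname{tr}(Q_0\Sigma_iQ_0\Sigma_s)\le\frac{m\rho^2}2\sum_{i=1}^2\sum_j\omega_{ij}\omega_{sj}\le2m\rho^2M.
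$$

In the last step we used $\omega_{ij}\omega_{sj}\le\omega_{sj}^2+\omega_{ij}\min(\omega_{ij},\omega_{sj})$, together with the feasibility of $b_j=\min(\omega_{ij},\omega_{sj})$ in (2).

Now condition on $Z$ only, and apply Lemma 7 to the vectors $Zx_{sj}$, with the subspace $ZF_0$ and the parameter $t'$. Its quantity $\gamma$ has expectation at most $2+4M$. Delete the points with label $s$ for which $Zx\notin\mathcal E(ZT_sZ^T,t')$. Their expected number is at most $C(1+M)$, and (a) now holds.

Finally, $Z\mathcal A$ lies within distance $(2t')^{1/2}$ of a subspace $\widehat F'$ with $E\dim\widehat F'\le4+8M$. By Lemma 6 and (12), a shattered set in $\mathcal A$ has at most

$$
2(\dim\widehat F'+1)+2t'\Lambda^2\le2(\dim\widehat F'+1)+m/D
$$

points. This proves (11) and the theorem. □

### 6.4 Proof of Theorem 4

Let $q=2\mathrm e\alpha\in(0,1)$ and $r=\lfloor(p-1)^{1/3}\rfloor$. Choose orthonormal vectors $g_0$ and $g_{lj}$, $1\le l\le r$, $1\le j\le r^2$. Let $J_1,\dots,J_r$ be independent and uniform on $\{1,\dots,r^2\}$, and put

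$$
y=(r/q)^{1/2}\sum_{l=1}^rg_{lJ_l},\qquad y_*=(1-q)^{-1/2}g_0.
$$

Let $\xi=y$ with probability $q$ and $\xi=y_*$ otherwise. Let $P_i$ be the law of $(-1)^i\xi$, and let $\theta$ be the moments of this pair.

Every value of $y$ satisfies $y^TEy=1/q$. Hence $\xi^TE\xi=1$ always, which gives $\Sigma\mu=0$ and $\Delta=4$. Moreover,

$$
\Sigma=q\operatorname{Var}(y)+q(1-q)(Ey-y_*)(Ey-y_*)^T.
$$

The two terms have orthogonal ranges. The first has the eigenvalue $1/r$ with multiplicity $r(r^2-1)$. The second has the single nonzero eigenvalue $1$. Thus $16\operatorname{tr}(\Sigma^2)/\Delta^2=1+r-1/r\sim p^{1/3}$, and (A-ii) holds.

Apply Lemma 2 with $o=0$ and $L=r^2/q$. The event $\Omega$ is unchanged when $x_0$ is replaced by $-x_0$, so that $q_1=q_2$. A fixed value of $y$ fails to be orthogonal to one training observation with probability at most $q\cdot r/r^2$. Hence

$$
R\ge q(1-q/r)^N.
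$$

If $\limsup R\le2\alpha=q/\mathrm e$, then $\liminf Nq/r\ge1$. This is the lower bound.

For the upper bound, let $x_0\in\pi_i$ and $i'\ne i$. By Aoshima and Yata (2014, Sect. 6.1), the statistic in (1) has mean $(-1)^i\Delta/2$ and variance

$$
\frac{\operatorname{tr}(\Sigma_i^2)}{n_i}+\frac{\operatorname{tr}(\Sigma_1\Sigma_2)}{n_{i'}}+\sum_{l=1}^2\frac{\operatorname{tr}(\Sigma_l^2)}{2n_l(n_l-1)}+\mu^T\Big(\Sigma_i+\frac{\Sigma_{i'}}{n_{i'}}\Big)\mu .
$$

Under the stated conditions, this is at most $\{\alpha+o(1)\}\Delta^2/4$. Chebyshev's inequality completes the proof. □

## References

Aoshima, M., Yata, K. (2014). A distance-based, misclassification rate adjusted classifier for multiclass, high-dimensional data. *Annals of the Institute of Statistical Mathematics*, *66*, 983–1010.

Aoshima, M., Yata, K. (2019). Distance-based classifier by data transformation for high-dimension, strongly spiked eigenvalue models. *Annals of the Institute of Statistical Mathematics*, *71*, 473–503.

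Balcan, M.-F., Blum, A., Vempala, S. (2006). Kernels as features: On kernels, margins, and low-dimensional mappings. *Machine Learning*, *65*, 79–94.

Balcan, M.-F., Blum, A., Srebro, N. (2008). A theory of learning with similarity functions. *Machine Learning*, *72*, 89–112.

Chan, Y.-B., Hall, P. (2009). Scale adjustments for classifiers in high-dimensional, low sample size settings. *Biometrika*, *96*, 469–478.

Forster, J., Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, *64*, 76–102.

Hall, P., Pham, T. (2010). Optimal properties of centroid-based classifiers for very high-dimensional data. *Annals of Statistics*, *38*, 1071–1093.

Haussler, D., Littlestone, N., Warmuth, M. K. (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, *115*, 248–292.

Huang, D., Meyn, S. (2012). Classification with high-dimensional sparse samples. arXiv:1202.1574.

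Lanckriet, G. R. G., El Ghaoui, L., Bhattacharyya, C., Jordan, M. I. (2002). A robust minimax approach to classification. *Journal of Machine Learning Research*, *3*, 555–582.

Long, P. M. (1999). The complexity of learning according to two models of a drifting environment. *Machine Learning*, *37*, 337–354.

Marshall, A. W., Olkin, I. (1960). Multivariate Chebyshev inequalities. *Annals of Mathematical Statistics*, *31*, 1001–1014.

Minsker, S., Ndaoud, M., Shen, Y. (2021). Minimax supervised clustering in the anisotropic Gaussian mixture model: A new take on robust interpolation. arXiv:2111.07041.

Sabato, S., Srebro, N., Tishby, N. (2013). Distribution-dependent sample complexity of large margin learning. *Journal of Machine Learning Research*, *14*, 2119–2149.
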